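# An Iterated Logarithm Barrier for the Ergodic Approach to Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic approach of Pérez-Aros keeps only the constraints indexed by the first $n$ points of an orbit of a transformation $T$. We determine how fast it can be when $T$ is Lipschitz, ergodic, not almost everywhere one-to-one, and preserves Lebesgue measure on a convex body or a flat torus. For almost every index $z$, almost every orbit misses the ball about $z$ of volume $(1-\varepsilon)\log\log n/n$ for infinitely many $n$. No mixing is assumed, and the constant is that of independent sampling. This gives lower bounds for the errors in the optimal values and minimizers. On an interval, the non-injectivity hypothesis is automatic. There we also construct a Lipschitz transformation whose typical orbits have largest gap $O(\log\log n/n)$. This order is optimal in the class and improves on the order $\log n/n$ of independent sampling.

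**Keywords** Robust optimization · semi-infinite programming · scenario approach · shrinking targets · law of the iterated logarithm

## 1 Introduction

Many robust optimization problems take the form of a semi-infinite program
$$\min_{x\in C}\ g(x)\quad\text{s.t. }\ \varphi(s,x)\le 0\ \text{ for all } s\in S, \tag{$\mathcal I$}$$
where $C\subseteq\mathbb R^d$ and $S$ is a compact index set of dimension $m$ and volume one. The *scenario approach* [3] retains the constraints at $n$ independent samples. Pérez-Aros [11] proposed to use instead an ergodic measure preserving transformation $T:S\to S$ and to solve
$$\min_{x\in C}\ g(x)\quad\text{s.t. }\ \varphi(T^k s,x)\le 0,\quad k=1,\dots,n. \tag{$\mathcal I_n(s)$}$$
He proved consistency for almost every $s$, under feasibility and compactness assumptions, and asked how the rate of convergence depends on $T$.

As in other discretization methods [15], the error is governed by the distance
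$$d_n(z,s):=\min_{1\le k\le n}|T^ks-z|$$
from an active index $z$ to the sample. Let $\omega$ be the volume of the unit ball of $\mathbb R^m$, and put
$$\Lambda(z,s):=\limsup_{n\to\infty}\frac{n\,\omega\, d_n(z,s)^m}{\log\log n}.$$
For independent uniform samples and interior $z$, the corresponding quantity equals $1$ almost surely [13]. An orbit can do better. The map $s\mapsto s+\sqrt7 \bmod 1$, used in [11] for polynomial approximation, gives $d_n=O(1/n)$. However, it is discontinuous on $[0,1]$.

This work shows how much of that gain is available to Lipschitz maps that preserve Lebesgue measure. Our main result, Theorem 3.1, states that $\Lambda\ge1$ almost everywhere for every such map that is ergodic and not almost everywhere one-to-one. On an interval this covers every ergodic map in the class. On the circle, the only exceptions are rotations.

A gain remains possible in the worst case over $z$. In Theorem 5.1 we construct a Lipschitz map of $[0,1]$ that reaches the order of the lower bound for all $z$ at once. The almost sure upper envelopes on $[0,1]$ are therefore as follows, with the first row due to [13, 14].

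| Sampling rule | $d_n(z,s)$ for almost every $z$ | Order of $\sup_z d_n(z,s)$ |
|---|---|---|
| Independent samples | $\log\log n/(2n)$ | $\log n/n$ |
| Best Lipschitz $T$ for each criterion | $\log\log n/(2n)$ | $\log\log n/n$ |
| $s+\sqrt7 \bmod 1$ | $O(1/n)$ | $1/n$ |

The closest earlier results are of two kinds. Kleinbock, Konstantoulas and Richter [9] and Holland, Kirsebom, Kunde and Persson [7] obtained the threshold $\log\log n/n$ under strong independence or mixing assumptions. See also [10] for long hitting times in expanding systems. Without mixing, the *law of series* of Downarowicz and Lacroix [4] says that, in positive entropy, most long cylinders are hit essentially no faster than under the exponential law. Its error term has no rate, whereas the iterated logarithm depends on events of probability close to $1/\log n$. To our knowledge, neither Theorem 3.1 nor Theorem 5.1 was known.

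The key point is to read the orbit backwards. It then becomes a Markov chain that chooses among preimages. The transition probabilities are merely measurable, so they can steer the chain towards regions it has missed. We show that they cannot do so effectively at many scales at once, because a Lipschitz map has too few distinguishable orbit segments.

Section 2 collects notation and three lemmas. Section 3 proves the lower bound, and Section 4 applies it to optimization. Section 5 contains the example, and Section 6 lists some remaining questions.

## 2 Notation and Preliminary

Throughout, $S$ is a compact convex subset of $\mathbb R^m$ of volume one, or the flat torus $\mathbb R^m/\mathbb Z^m$. We write $\lambda$ for Lebesgue measure, $|x-y|$ for the distance, and $B(x,r)$ for the open ball in $S$. Then $\lambda(B(x,r))\le\omega r^m$ and
$$\lambda\big(B(x,r)\setminus B(y,r)\big)\le \omega r^m\min\{1,\ m|x-y|/r\}. \tag{1}$$
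*Measure preserving* and *ergodic* refer to $\lambda$. We call $T$ *non-invertible* if the points with at least two preimages form a set of positive measure.

Unless stated otherwise, in Sections 2–4 the map $T$ is ergodic, measure preserving, non-invertible and $L$-Lipschitz, with $L\ge2$. Since $\lambda$ has no atoms, the periodic points form a null set.

Let $J$ be the absolute value of the Jacobian determinant of $T$. Call $x$ *regular* if it is an interior point where $T$ is differentiable and $J(x)>0$. By Rademacher's theorem and the area formula [6], the irregular points have a null image. They therefore form a null set, because $T$ preserves measure. The area formula now shows that
$$P(y,\cdot):=\sum_{Tx=y}J(x)^{-1}\delta_x$$
is the conditional law of $x$ given $Tx=y$.

Removing a null set and its forward images, we obtain a set $S_0$ of full measure with $T^{-1}(S_0)\subseteq S_0$. For $y\in S_0$, all preimages are regular and $P(y,\cdot)$ is a probability. Each preimage has mass at least $p:=L^{-m}$.

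Let $(Y_t)_{t\in\mathbb Z}$ be the stationary chain with kernel $P$ and marginal $\lambda$, and let $(\mathcal F_t)$ be its natural filtration. Then $TY_{t+1}=Y_t$, so $T^kY_0=Y_{-k}$.

Fix $y_0\in S_0$ with two preimages. By Brouwer's fixed point theorem, $T$ maps every neighborhood of a regular point onto a neighborhood of its image. Hence there is $\rho>0$ such that each $y\in B(y_0,2\rho)$ has two preimages at distance at least $2\rho$. Consequently,
$$P(y,B(x,\rho))\le1-p\qquad(y\in S_0\cap B(y_0,2\rho),\ x\in S). \tag{2}$$
Put $V_j(z):=\#\{1\le i\le j: T^iz\in B(y_0,\rho)\}$.

**Lemma 2.1.** *If $rL^j\le\rho$ and $q\ge j$, then $P^q(y,B(z,r))\le(1-p)^{V_j(z)}$ for all $y\in S_0$ and $z\in S$.*

*Proof.* If $Y_q\in B(z,r)$, then $Y_{q-i}\in B(T^iz,\rho)$ for $0\le i\le j$. Apply (2) to the step from time $q-i$, for each $i$ counted by $V_j(z)$. ∎

**Lemma 2.2.** *As $N\to\infty$,*
$$\lambda\{x: |T^qx-x|<e^{-N/2}\text{ for some }1\le q\le N\}\to0.$$

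*Proof.* By Birkhoff's theorem there is $c>0$ such that the sets
$$G_Q:=\{z:(1-p)^{V_j(z)}\le e^{-cj}\text{ for all }j\ge Q\}$$
increase to a set of full measure. Fix $Q$, and let $r=e^{-N/2}$ and $j_N=\lfloor N/(4\log L)\rfloor$.

If $G_Q\cap B(y,r)$ contains a point $z$, then it lies in $B(z,2r)$. So, for large $N$ and $q\ge Q$, Lemma 2.1 gives
$$\lambda\{x\in G_Q:|T^qx-x|<r\}=\int P^q\big(y,G_Q\cap B(y,r)\big)\,dy\le e^{-cq}+e^{-cj_N}.$$
The contribution of $q<Q$ tends to zero because periodic points form a null set. Sum over $q\le N$, let $N\to\infty$, and then let $Q\to\infty$. ∎

**Lemma 2.3.** *Fix $\ell\ge1$. For $a\le t<b$, let $\xi_t$ be bounded and $\mathcal F_{t+\ell}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=1$. Suppose that $\xi_t=1$ outside an event $E_t\in\mathcal F_t$, and that $E_t\cap E_{t'}=\emptyset$ for $0<|t-t'|<\ell$. Then $\mathbb E[\prod_{a\le t<b}\xi_t\mid\mathcal F_a]=1$.*

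*Proof.* Including the factor $\xi_t$ changes the partial product by $(\xi_t-1)\prod_{a\le t'\le t-\ell}\xi_{t'}$. This has conditional mean zero given $\mathcal F_t$. ∎

## 3 Lower Bound for the Rate of the Ergodic Approach

**Theorem 3.1.** *Let $T:S\to S$ be Lipschitz, ergodic, measure preserving and non-invertible. There is a set $S_T$ of full measure such that, for every $z\in S_T$,*
$$\limsup_{n\to\infty}\frac{n\,\omega\,d_n(z,s)^m}{\log\log n}\ge1\quad\text{for almost every }s.$$

We argue by contradiction, beginning with some notation and two lemmas.

Since $d_{n+1}(z,s)\le d_n(z,Ts)$, we have $\Lambda(z,s)\le\Lambda(z,Ts)$. By ergodicity, $\Lambda(z,\cdot)$ is almost everywhere constant. Suppose that this constant is less than some $\theta\in(0,1)$ for all $z$ in a set $Z$ of positive measure.

Choose $\gamma<1$ and $0<\eta<1/2$ with $\theta<\gamma(1-\eta)^2$. Shrinking $Z$, we may fix $\ell$ such that $(1-p)^{V_\ell(z)}\le\eta$ on $Z$. All asymptotics below are as $N\to\infty$, with these data fixed. Set
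$$W=N^\gamma,\qquad A=(\log N)^2,\qquad D=\lfloor N/\log N\rfloor.$$
Let $\mathcal K$ consist of the multiples of $\lceil3\log N\rceil$ in $[N,2N]$, and put $K=|\mathcal K|\sim N/(3\log N)$. For $k\in\mathcal K$ define
$$r_k=e^{-k},\qquad u_k=\omega r_k^m,\qquad n_k=\lceil\theta\log N/u_k\rceil.$$
Finally, let
$$Z_N:=\{z\in Z:\ |T^iz-T^{i+q}z|\ge e^{-N/2}\text{ for }0\le i\le2\ell,\ 1\le q\le N\}.$$
Lemma 2.2 gives $\lambda(Z_N)\to\lambda(Z)$.

Fix $z\in Z_N$, $k\in\mathcal K$ and a starting time $a$. Put $\nu_t=P^\ell(Y_t,B(z,r_k))$, and call $t$ an *attempt* if $\nu_t>0$. At an attempt,
$$p^\ell\le\nu_t\le\eta,\qquad |Y_t-T^\ell z|\le L^\ell r_k.$$
Attempts are at least $\ell$ apart. Indeed, attempts at $t$ and $t+j$, with $0<j<\ell$, would give $|T^\ell z-T^{\ell+j}z|\le2L^{2\ell}r_k$. Define
$$\xi_t=\frac{\mathbf 1\{Y_{t+\ell}\notin B(z,r_k)\}}{1-\nu_t},\qquad M_t=\prod_{a\le t'<t}\xi_{t'},\qquad R_t=\prod_{a\le t'<t}\frac1{1-\nu_{t'}}.$$
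Thus $M_t$ is the likelihood ratio for forcing every attempt to fail. On the event that $t$ is an attempt, $M_t$ is determined by $\mathcal F_t$.

Let $\delta_t=\min_{a\le t'<t}|Y_t-Y_{t'}|$, with $\delta_a=\infty$. Call an attempt *repeated* if
$$\delta_t\le r_ke^{-AR_t}.$$
Let $\sigma$ be the first $t\ge a$ such that $t=a+n_k$, or $R_t\ge W$, or $t$ is a repeated attempt. Then $M_\sigma\le2W$, and Lemma 2.3 gives $\mathbb E[M_\sigma\mid\mathcal F_a]=1$.

The next two lemmas control the two ways of stopping early.

**Lemma 3.2.** *Uniformly in $k$ and $a$,*
$$\int_{Z_N}\mathbb E[M_\sigma;\ \sigma<a+n_k,\ R_\sigma<W]\,dz=O(1/\log N).$$

*Proof.* On this event, $\sigma$ is a repeated attempt. Since $\nu_t\ge p^\ell$ at attempts, the integrand is at most
$$p^{-\ell}\sum_{a<t<a+n_k}\mathbb E[M_t;\ t\text{ is repeated},\ Y_{t+\ell}\in B(z,r_k)].$$
At a repeated attempt, $M_t\le R_t\le A^{-1}\log^+(r_k/\delta_t)$.

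Put $\delta'_t=\min_{a\le t'<t}|Y_{t+\ell}-Y_{t'+\ell}|$. A point $z$ contributes only if it belongs to $B(Y_{t+\ell},r_k)$ and to none of the balls $B(Y_{t'+\ell},r_k)$, $a\le t'<t$. By (1), the integral of the $t$-th summand is at most
$$\frac{u_k}{A}\,\mathbb E\Big[\min\Big\{1,\frac{m\delta'_t}{r_k}\Big\}\log^+\frac{r_k}{\delta_t}\Big]\le\frac{u_k}{A}\Big(m+\mathbb E\log^+\frac{\delta'_t}{\delta_t}\Big).$$

The variables $U=\log\delta'_t$ and $V=\log\delta_t$ are almost surely finite and have the same law. Hence $\mathbb P(V\le x<U)=\mathbb P(U\le x<V)$ for every $x$. Integrating gives $\mathbb E(U-V)^+=\mathbb E(V-U)^+$. This is at most $\ell\log L$, because $\delta_t\le L^\ell\delta'_t$. Summing over $t$ gives $O(n_ku_k/A)=O(1/\log N)$. ∎

The last step is analogous to the amortized bounds for longest common prefixes of strings [8].

For $x\in S$, define
$$F_{k,a,t}(x):=\frac1{u_k}\int_{Z_N\cap B(x,r_k)}M_t\,\mathbf 1\{a\le t<\sigma\}\,dz\in[0,W].$$
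By stationarity, $\mathbb EF_{k,a,t}(Y_{t+\ell})=f_k(t-a)$ for a function $f_k$ that vanishes outside $[0,n_k)$. Put $\bar f_k=n_k^{-1}\sum_tf_k(t)$.

The following lemma says that, on average over the scales, the chain cannot seek out the points of large weight. Its expansion over subfamilies is in the spirit of the disjointness lemma of Erdős and Tetali [5].

**Lemma 3.3.** *We have $K^{-1}\sum_{k\in\mathcal K}\bar f_k\le\lambda(Z)/(1-\eta)+o(1)$.*

*Proof.* Fix arbitrary starting times $a_k$ and a deterministic point $x\in S$. For $1\le i\le D$, put
$$x_i=T^{(D-i)\ell}x,\qquad F_{ki}=F_{k,a_k,i\ell}(x_i),\qquad\zeta_{ki}=\frac{\lambda(Z_N\cap B(x_i,r_k))}{u_k}\le1.$$

*Step 1: mixed moments.* Let $\mathcal A\subseteq\mathcal K\times\{1,\dots,D\}$. For $(k,i)\in\mathcal A$, let $k^+$ be the least $k'>k$ with $(k',i)\in\mathcal A$. Put $w_{ki}=1+2AW/(k^+-k)$, or $w_{ki}=1$ if $k^+$ does not exist. We claim that
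$$\mathbb E\prod_{(k,i)\in\mathcal A}F_{ki}\le\prod_{(k,i)\in\mathcal A}\frac{\zeta_{ki}w_{ki}}{1-\eta}. \tag{3}$$
By Fubini's theorem, we may fix centers $z_{ki}\in Z_N\cap B(x_i,r_k)$ and estimate the expected product of the integrands. For each pair $(k,i)$, consider its attempts in $[a_k,i\ell)$. They satisfy
$$|Y_t-T^\ell x_i|\le2L^\ell r_k. \tag{4}$$

Suppose that $t$ is an attempt of $(k,i)$ and $t+j$ is an attempt of $(k',i')$, with $0\le j<\ell$. We show that $j=0$ and $i=i'$. Let $i^*=\max(i,i')$, and put
$$b=(i^*-i+1)\ell,\qquad b'=(i^*-i'+1)\ell+j.$$
By (4), the points $T^bx_{i^*}$ and $T^{b'}x_{i^*}$ are within $4L^{2\ell}e^{-N}$ of each other. Here $\min(b,b')<2\ell$ and $\max(b,b')=o(N)$. Replacing $x_{i^*}$ by the corresponding center moves both points by at most $e^{-N+o(N)}$. The definition of $Z_N$ forces $b=b'$, as required.

Call an attempt of $(k,i)$ *shared* if $k^+$ exists and $|Y_t-T^\ell x_i|\le2L^\ell r_{k^+}$. Call it *private* otherwise. By (4) and the preceding paragraph, no time is a private attempt of two pairs, and distinct private attempts are at least $\ell$ apart. By Lemma 2.3, the product of all private factors $\xi_t$ has mean one.

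It remains to bound the shared factors of $(k,i)$ on the event $i\ell<\sigma$. The first is at most $1/(1-\eta)$. If there is a second shared attempt $t$, then $\delta_t\le4L^\ell r_{k^+}$. This attempt is not repeated, so
$$AR_t>k^+-k-\log(4L^\ell)\ge(k^+-k)/2.$$
The shared factors from time $t$ onwards therefore have product at most $R_{i\ell}/R_t\le2AW/(k^+-k)$. This proves (3).

*Step 2: an exponential moment.* Set
$$\beta=\frac1{AW(\log N)^2},\qquad\beta_1=\frac{e^{\beta W}-1}{(1-\eta)W},\qquad\kappa=2\beta_1AW\sum_{j=1}^N\frac1j.$$
Then $\beta_1/\beta\to1/(1-\eta)$ and $\kappa\to0$. By convexity, $e^{\beta F_{ki}}\le1+(1-\eta)\beta_1F_{ki}$. Hence (3) gives
$$\mathbb E\,e^{\beta\sum F_{ki}}\le\sum_{\mathcal A}\prod_{(k,i)\in\mathcal A}\beta_1\zeta_{ki}w_{ki}.$$

Expand each $w_{ki}$, and link $(k,i)$ to $(k^+,i)$ whenever its second summand is chosen. Each resulting term corresponds to a family of chains with distinct lowest elements. The chains starting at $(k,i)$ have total weight at most $\beta_1\zeta_{ki}(1+\kappa+\kappa^2+\cdots)$. The sum is therefore at most $\prod_{k,i}(1+\beta_1\zeta_{ki}/(1-\kappa))$. It follows that
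$$\Delta(x):=\beta\sum_{k,i}F_{ki}-\frac{\beta_1}{1-\kappa}\sum_{k,i}\zeta_{ki}$$
satisfies $\mathbb Ee^{\Delta(x)}\le1$.

*Step 3: passing to the actual orbit.* Take an $e^{-4N}$-net of $S$ with $e^{O(N)}$ points. By Jensen's inequality, the expected maximum of $\Delta$ on the net is $O(N)$.

Moving $x$ by $e^{-4N}$ moves each $x_i$ by at most $e^{-3N}$. By (1), this changes each $F_{ki}$ and $\zeta_{ki}$ by at most $mWe^{-N}$. Hence $\mathbb E\sup_{x\in S}\Delta(x)\le O(N)$.

Now substitute $x=Y_{(D+1)\ell}$. Then $x_i=Y_{i\ell+\ell}$, and $\mathbb E\zeta_{ki}\le\lambda(Z)$. Since $N/(\beta KD)=O(N^{\gamma-1}(\log N)^6)\to0$, we obtain
$$\frac1{KD}\sum_{k,i}f_k(i\ell-a_k)\le\frac{\lambda(Z)}{1-\eta}+o(1),$$
uniformly in the $a_k$. Average each $a_k$ over the integers in $(-n_k,D\ell]$. This replaces $f_k(i\ell-a_k)$ by $\bar f_k\,n_k/(n_k+D\ell)$, and $D\ell=o(n_k)$. ∎

*Proof of Theorem 3.1.* By Lemma 2.3 and the inequality $-\log(1-\nu_t)\le\nu_t/(1-\eta)$,
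$$\begin{aligned}\mathbb E[M_\sigma\log R_\sigma]&\le\frac1{1-\eta}\sum_{t\ge a}\mathbb E[M_t\nu_t;\ t<\sigma]\\&=\frac1{1-\eta}\sum_{t\ge a}\mathbb E[M_t;\ t<\sigma,\ Y_{t+\ell}\in B(z,r_k)].\end{aligned}$$
Integrating in $z$ and dividing by $\log W$ gives
$$\int_{Z_N}\mathbb E[M_\sigma;\ R_\sigma\ge W]\,dz\le\frac{n_ku_k\bar f_k}{(1-\eta)\gamma\log N}.$$
Let $G_k=M_\sigma\mathbf 1\{\sigma=a+n_k\}$. Since $\mathbb EM_\sigma=1$, Lemmas 3.2 and 3.3 yield
$$\frac1K\sum_k\int_{Z_N}\mathbb EG_k\,dz\ge c_0-o(1),\qquad c_0:=\lambda(Z)\Big(1-\frac{\theta}{\gamma(1-\eta)^2}\Big)>0.$$

Choose the starting times $a_k=-b_k-n_k-\ell$, where $b_k=\sum_{k'\in\mathcal K,\,k'<k}(n_{k'}+\ell)$. The weight $M_\sigma$ for $k$ is $\mathcal F_{-b_k}$-measurable, and $a_{k'}\ge-b_k$ for $k'<k$. Therefore $\mathbb E[G_kG_{k'}]\le1$ for $k\ne k'$. Also $\mathbb EG_k^2\le2W$, so
$$\mathbb E\Big(\sum_kG_k\Big)^2\le K^2+2WK\le2K^2.$$
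By the Cauchy–Schwarz inequality, the set where $z\in Z_N$ and some $G_k$ is positive has $(\lambda\otimes\mathbb P)$-measure at least $c_0^2/3$ for large $N$.

If $G_k>0$, the chain avoids $B(z,r_k)$ during $[-b_k-n_k,-b_k-1]$. It visits this ball during $[-b_k,-1]$ with probability at most $b_ku_k=O(N^{-3}\log N)$. These probabilities sum to $o(1)$.

Thus, on a subset of $Z\times S$ of measure at least $c_0^2/4$, some $k\in\mathcal K$ satisfies $d_{n_k}(z,s)\ge r_k$. For that $k$,
$$n_k\,\omega\,d_{n_k}(z,s)^m\ge\theta\log N=(\theta+o(1))\log\log n_k.$$
The upper limit of these subsets as $N\to\infty$ has positive measure, and $\Lambda\ge\theta$ on it. This contradicts the choice of $Z$. ∎

In dimension one, the hypothesis of non-invertibility can be made explicit.

**Corollary 3.4.** *The conclusion of Theorem 3.1 holds for every Lipschitz ergodic measure preserving map of $[0,1]$. It also holds for every such map of the circle that is not a rotation.*

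*Proof.* A measure preserving map is constant on no interval. If $T$ is not locally injective, the intermediate value theorem gives an interval of values taken twice. If $T$ is locally injective, it is either a homeomorphism or a covering of the circle with at least two sheets. Such a covering is non-invertible. A measure preserving homeomorphism is an isometry, and the only ergodic isometries are the irrational rotations. ∎

**Remark 3.5.** The constant $1$ is sharp. For the tent map and almost every $z$, [7, Theorem 2.1] shows that almost every orbit satisfies $2d_n(z,s)\le c\log\log n/n$ eventually, for each $c>1$.

## 4 Applications

Write $v$ and $v_n(s)$ for the optimal values of $(\mathcal I)$ and $(\mathcal I_n(s))$. We first treat a family in which the constants can be compared exactly, and then general smooth problems.

### 4.1 Comparison with the Scenario Approach

For $z\in S$, consider the linear program
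$$\min_{x\in\mathbb R}\ x\quad\text{s.t. }\ x\ge-|s-z|^2\ \text{ for all }s\in S. \tag{5}$$

**Corollary 4.1.** *Let $T$ be as in Theorem 3.1, and let $z\in S_T$ be an interior point. For Problem (5) and almost every $s$,*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{2/m}\big(v-v_n(s)\big)\ge\omega^{-2/m}.$$
*The scenario approach attains equality almost surely.*

*Proof.* Here $v-v_n(s)=d_n(z,s)^2$, so Theorem 3.1 applies. For independent samples, $\lambda(B(z,d_n))$ is the minimum of $n$ independent uniform variables. By [13], this minimum times $n/\log\log n$ has upper limit $1$ almost surely. ∎

### 4.2 Application to Semi-Infinite Programming Problems

Assume that $g$ is $C^1$ and that $\varphi$ and $\nabla_x\varphi$ are continuous. No convexity is required. Let $\bar x\in\operatorname{int}C$ solve $(\mathcal I)$. Call an active index $z$ *essential* if there are $\kappa>0$ and $h\in\mathbb R^d$ such that:

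1. $\varphi(s,\bar x)\le-\kappa|s-z|^2$ on an open neighborhood $U$ of $z$;
2. $\langle\nabla g(\bar x),h\rangle<0$, and $\langle\nabla_x\varphi(s,\bar x),h\rangle<0$ at every active index $s\ne z$.

Condition 2 holds at each active index when the active gradients are linearly independent and the multipliers are positive.

**Corollary 4.2.** *Let $T$ be as in Theorem 3.1, and suppose that $\bar x$ has an essential index in $S_T$. Then, for almost every $s$,*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{2/m}\big(v-v_n(s)\big)>0.$$
*The same holds with $|x_n-\bar x|$ in place of $v-v_n(s)$, for any minimizers $x_n$ of the sub-problems.*

*Proof.* By compactness and condition 2, the point $\bar x+th$ satisfies all constraints indexed by $S\setminus U$ for small $t\ge0$. At sampled indices in $U$, condition 1 bounds the constraint by $-\kappa d_n(z,s)^2+O(t)$.

Thus $t=c\,d_n(z,s)^2$ gives a feasible point of the sub-problem, for a small fixed $c>0$. Hence $v-v_n(s)\ge c'd_n(z,s)^2$, and Theorem 3.1 applies. The last assertion follows because $g$ is Lipschitz near $\bar x$. ∎

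## 5 An Example with the Optimal Worst-Case Order

Let $S=[0,1]$. Over the problems $\min\{x:x\ge f(s)\text{ for all }s\}$ with $f$ $1$-Lipschitz, the largest error $v-v_n(s)$ equals $\sup_zd_n(z,s)$. By Corollary 3.4, no Lipschitz ergodic measure preserving map makes this $o(\log\log n/n)$ for typical $s$.

**Theorem 5.1.** *There are a $4$-Lipschitz ergodic measure preserving map $T:[0,1]\to[0,1]$ and a constant $c_1$ such that*
$$\limsup_{n\to\infty}\frac n{\log\log n}\sup_zd_n(z,s)\le c_1\quad\text{for almost every }s.$$

We build the sequence of branches chosen by the backward chain. At each scale, it spends a small fraction of its time steering towards missed intervals. Steering a random walk is a known device [1, 2], as is realizing a symbolic process by a Lebesgue-preserving map [12]. Here the steering must work at all scales while changing the frequencies of words very little. The auxiliary notation of this section is independent of Section 3.

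### 5.1 Construction

Let $\psi_0(y)=y/2$ and $\psi_1(y)=1-y/2$ be the inverse branches of the tent map. Associate with a binary word $w_1\dots w_n$ the interval $\psi_{w_n}\circ\dots\circ\psi_{w_1}([0,1])$. Order words of equal length by their intervals. Words with a given suffix are then consecutive.

To apply *noise of rate $q$* to a word, select each interval $I$ of positions independently with probability $q2^{-|I|}$. Replace the symbols in selected intervals by fresh fair bits. A given interval of $n$ positions is touched with probability at most $q(n+1)$.

We define random words $X_k$ of deterministic lengths $h_k$. Let $e_k(w)$ be $3^{-k}$ times the expected number of occurrences of $w$ in $X_k$, and extend $e_k$ additively to sets of words.

Fix a large $k_0$. For $k\le k_0$, let $X_k$ consist of $3^k$ fair bits. For $k>k_0$, put
$$j=\lfloor k^{1/4}\rfloor,\qquad\ell_k=\lfloor50\log_2k\rfloor,\qquad\tau_k=10^4\,3^{-k}\log k.$$
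Choose a prime $a_k\in[k^5,2k^5]$ that does not divide $h_j$, and proceed as follows.

1. Partition the words of length $4k$ into sets $G$ of consecutive words, called *targets*. Require that the words of each target share their last $\lceil k/2\rceil$ symbols, and that $\tau_k\le e_j(G)\le3\tau_k$.
2. Take independent copies $X',X'',X'''$ of $X_{k-1}$. A target is *missing* if none of its words occurs in $X'$.
3. Concatenate $\lfloor3^{k-j}k^{-3}\rfloor$ further independent copies of $X_j$ into a word $H$. The *slots of level $k$* are the intervals of $\ell_k$ positions of $H$ that start at a multiple of $a_k$ lying outside the first and last copies.
4. At each slot, let $u$ be the preceding $4k-\ell_k$ symbols of $H$. A word $y$ is a *candidate* for $u$ if $uy$ belongs to a missing target. If candidates exist, choose one uniformly and write it in the slot, flipping each symbol independently with probability $1/4$. After treating all slots, apply noise of rate $k^{-40}$. Call the result $C_k$.
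5. Obtain $X_k$ by applying noise of rate $4^{-k}$ to $X'X''C_kX'''$.

By induction, $3^k\le h_k\le2\cdot3^k$. Every decision in Step 4 uses only earlier positions, which gives the following property.

**(E)** Given the preceding symbols, each symbol takes either value with probability at least $1/4$. It is fair unless its position lies in a slot of some level.

By (E), a word of length $4k$ has $e_j(w)\le2(3/4)^{4k}\le\tau_k$. The words with a prescribed suffix of length $\lceil k/2\rceil$ have total mass at least $2^{-k-2}\ge\tau_k$. Hence Step 1 can be carried out greedily.

Unfolding the recursion only through $X',X'',X'''$ exhibits $3^{i-k}$ independent copies of $X_k$ inside $X_i$. We call them *principal copies*. They are subsequently altered only by noise of rates $4^{-k-1},\dots,4^{-i}$.

### 5.2 Estimates

In the following lemmas, $k$ is sufficiently large.

**Lemma 5.2.** *Each target is missing with probability at most $k^{-180}$. With probability at least $1-2^{-k}$, no word $u$ has more than $5k^4$ candidates.*

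*Proof.* Put $Q=\lfloor3\log_2k\rfloor$. Call two targets *adjacent* if their suffixes of length $\lceil k/2\rceil$ can occur in one word at a shift between $1$ and $Q$.

Take $r\le k$ pairwise nonadjacent targets, and let $N$ count their occurrences in $X_j$. Given one occurrence, (E) bounds the expected number of later ones by
$$\sum_{q\ge1}(3/4)^q+r\sum_{q>Q}(3/4)^q+rh_j(3/4)^{k/2}\le4.$$
Thus $\mathbb EN^2\le9\,\mathbb EN$, and
$$\mathbb P(N>0)\ge\mathbb EN/9\ge r3^j\tau_k/9. \tag{6}$$

The word $X'$ has $3^{k-1-j}$ principal copies of $X_j$. Let $\Sigma$ be the total length of the intervals selected by the subsequent noise. Then $\mathbb Ee^{\Sigma/2}\le\exp(O(3^k4^{-j}))$. So at least half of the copies are untouched, except with probability at most $\exp(-3^{k-j}/20)$.

The selections are independent of the copies. By (6), all $r$ targets are missing with probability at most
$$\exp(-r3^k\tau_k/54)+\exp(-3^{k-j}/20)\le k^{-180r}.$$
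Taking $r=1$ proves the first assertion.

Different candidates for $u$ give targets with different suffixes. Each suffix has at most $2^{Q+1}\le2k^3$ possible successors at shifts up to $Q$. The adjacency graph on these targets therefore has average degree at most $4k^3$. By Turán's theorem, any $5k^4$ of them include $k$ pairwise nonadjacent targets. A union bound over $u$ and these $k$ targets gives $2^{4k}k^{50k}k^{-180k}\le2^{-k}$. ∎

**Lemma 5.3.** *With probability $1-O((3/4)^k)$, the word $X_k$ contains a word from every target.*

*Proof.* We first show that any $\ell_k$ consecutive positions of $X_j$ include at most $\ell_k/2$ slot positions.

Group the levels into the classes $(k^{4^{-r-1}},k^{4^{-r}}]$, $r\ge1$. A slot meeting a stretch $C_i$ has level $i$, level at most $i^{1/4}$, or level at least $i^4$. So, after the start of a slot of level $i$, the next slot of its class starts at least $i^5$ positions later.

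Among the slots meeting the given interval, the last ones of each class have total length at most
$$\sum_{r\ge1}4^{-r}\,50\log_2k\le(\ell_k+1)/3.$$
The others have total length at most $\sum_{i>k_0}2\ell_k\ell_i/i^5\le\ell_k/10$. This proves the claim.

Now condition on an $X'$ for which no word has more than $5k^4$ candidates. Write a missing target as $G=Uy$, where $y$ is its common suffix of length $\ell_k$. By (E) and the claim, $y$ follows any given past in $X_j$ with probability at most $(3/8)^{\ell_k/2}$. Hence the expected number of occurrences of words of $U$ that leave room for $y$ is at least
$$(8/3)^{\ell_k/2}\,3^j\tau_k.$$

For each inner copy of $X_j$ in $H$, let $N$ count such occurrences that immediately precede a slot. Since $a_k$ and $h_j$ are coprime, each position of $X_j$ starts a slot exactly once in any $a_k$ consecutive inner copies. Summing over the copies gives
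$$\sum\mathbb EN\ge c\,k^{-8}(8/3)^{\ell_k/2}$$
with an absolute $c>0$. The words of $U$ share a suffix of length at least $k/3$, so the argument for (6) gives $\mathbb P(N>0)\ge\mathbb EN/9$.

In a copy with $N>0$, take the first such slot. The word $y$ is chosen and written correctly with probability at least $(3/4)^{\ell_k}/(5k^4)$. The resulting occurrence escapes the noise intervals of length at most $k^4$ in Step 4 with probability at least $1/2$. Given $H$, these events are independent for different slots. The probability that all copies fail is thus at most
$$\exp\big(-c'k^{-12}(3/2)^{\ell_k/2}\big)\le e^{-k^2}.$$

There are at most $2^{4k}$ targets. Step 4 selects a longer interval with probability at most $h_k2^{-k^4}$, and Step 5 selects any interval with probability $O((3/4)^k)$. The lemma follows. ∎

The targets were defined using $e_j$. The next lemma shows that later stages do not make them much heavier. This is the purpose of the noise.

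**Lemma 5.4.** *If $|w|=4k$, then $e_i(w)\le2e_j(w)$ for all $i\ge j$.*

*Proof.* Let $\pi$ be a law on words indexed by an interval $J$. Let $E_I\pi$ be the law obtained by replacing the symbols in $I\cap J$ with fair bits. For $\Gamma\ge1$, call $\pi$ *$\Gamma$-tolerant* if $E_I\pi\le\Gamma2^{|I|}\pi$ for every interval $I\subseteq J$.

The operators $E_I$ are positive, idempotent and commute. Noise of rate $q$ is the product of the operators $(1-q2^{-|I|})\mathrm{Id}+q2^{-|I|}E_I$. This gives three facts:

- (a) Noise of rate $q$ makes any law $(1/q)$-tolerant, and it preserves $\Gamma$-tolerance.
- (b) It increases a $\Gamma$-tolerant law by a factor of at most $\exp(4q\Gamma|J|^2)$, because $\sum_{I\cap J\ne\emptyset}2^{-|I\setminus J|}\le4|J|^2$.
- (c) Tolerance constants multiply when two independent words are concatenated.

Since $4k\le4i^4$ for $i>j$, it suffices to prove that, for large $i$,
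$$e_i(w)\le(1+O(i^{-3}))\,e_{i-1}(w)\qquad(|w|\le n:=4i^4). \tag{7}$$
A *window* will mean an interval of at most $n$ positions. Put $i_0=\lceil\log_2n\rceil$ and $i'=\lfloor i^{1/4}\rfloor>i_0$.

For $t\ge i_0$, a window at either end of $X_t$ lies in a principal copy of $X_{i_0}$. By (a), it is $4^{i_0}$-tolerant. For $t>i_0$, each of the four pieces forming $X_t$ is longer than $n$, and adjacent pieces are independent. Induction using (a) and (c) shows that all windows of $X_t$ are $16^{i_0}t^{40}$-tolerant.

In particular, the windows of the word $H$ at level $i$ are $\Gamma$-tolerant with $\Gamma=16^{i_0}i^{10}=O(i^{26})$. Such a window meets at most one slot of level $i$. By Lemma 5.2, that slot has a candidate with conditional probability at most $2^{\ell_i}i^{-180}$, given $H$. Overwriting therefore increases the law of the window by a factor of at most
$$1+2^{\ell_i}i^{-180}\cdot\Gamma4^{\ell_i}=1+o(1).$$
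By (b), the noise of rate $i^{-40}$ costs another factor $1+o(1)$. Also by (b), the end windows of $X_{i-1}$ have laws at most $1+o(1)$ times those of $X_{i'}$.

Consider now the occurrences of $w$ in $X'X''C_iX'''$ that lie in none of $X',X'',X'''$. By these comparisons, their expected number is $O(3^{i-i'}i^{-3})\,b(w)$, where $b(w)$ is the expected number of occurrences in two concatenated independent copies of $X_{i'}$.

The word $X_{i-1}$ contains $3^{i-2-i'}$ disjoint pairs of adjacent principal copies of $X_{i'}$. An occurrence in such a pair survives the subsequent noise with probability at least $1/2$. Hence $b(w)\le6\cdot3^{i'}e_{i-1}(w)$.

So the expected count before Step 5 is at most $3^i(1+O(i^{-3}))e_{i-1}(w)$. By (b), Step 5 costs a factor $\exp(O(4^{-i}i^{64}))$. This proves (7). ∎

*Proof of Theorem 5.1.* View $X_i$ from a uniformly chosen position, and take a weak limit along a subsequence. This gives a stationary law $\mu$ of a binary sequence $(b_t)_{t\in\mathbb Z}$. By (E), its conditional probabilities given the past are at least $1/4$. By Lemma 5.4, every target of large level $k$ satisfies $\mu(G)\le6\tau_k$.

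Uniformly in $i\ge k$, untouched principal copies of $X_k$ fill an expected fraction $1-O(k^{-2})$ of $X_i$. This has two consequences.

First, apply the law of large numbers to these copies. The limiting frequency of any word $w$ under $\mu$ is then within $O(k^{-2}+|w|3^{-k})$ of a constant in $L^1$. Letting $k\to\infty$ shows that $\mu$ is ergodic.

Second, by Lemma 5.3, the word $b_{-2h_k}\dots b_{-1}$ contains a word from every target of level $k$ with probability $1-O(k^{-2})$. By the Borel–Cantelli lemma, this holds almost surely for all large $k$.

Define
$$U_t=\lim_{n\to\infty}\psi_{b_t}\circ\psi_{b_{t-1}}\circ\dots\circ\psi_{b_{t-n}}(0).$$
The tent map $\Theta$ sends $U_t$ to $U_{t-1}$. The law of $U_0$ has full support and no atoms, so its distribution function $\Phi$ is a homeomorphism. Put
$$T=\Phi\circ\Theta\circ\Phi^{-1}.$$
This map preserves $\lambda$, and it is ergodic as a factor of the inverse shift.

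For an interval $E$ within one branch of $\Theta$, we have $\mathbb P(U_0\in E)\ge\frac14\mathbb P(U_{-1}\in\Theta E)$. Thus $T$ is $4$-Lipschitz on each branch, and by continuity on $[0,1]$.

Under $\Phi$, the targets of level $k$ become intervals that cover $[0,1]$ and have length at most $6\tau_k$. Almost surely, for large $k$, the first $2h_k$ iterates of $s=\Phi(U_0)$ visit all of them. Hence, for $2h_k\le n<2h_{k+1}$,
$$\sup_zd_n(z,s)\le6\tau_k=O(\log\log n/n).\qquad∎$$

**Corollary 5.5.** *Let $T$ be the map of Theorem 5.1. For almost every $s$, the estimate $v-v_n(s)=O(\log\log n/n)$ holds for all problems $(\mathcal I)$ such that:*

- *$C$ is compact and convex, and $g$ and each $\varphi(s',\cdot)$ are continuous and convex;*
- *$\varphi(\cdot,x)$ is Lipschitz, uniformly in $x\in C$;*
- *some $x^\circ\in C$ satisfies $\max_{s'}\varphi(s',x^\circ)<0$.*

*The implied constant depends on the problem, but the exceptional set of starting points does not.*

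*Proof.* A minimizer of the sub-problem violates the constraints by $O(\sup_zd_n(z,s))$. Moving it towards $x^\circ$ by a fraction of that order restores feasibility. By convexity, the objective increases by at most the same order. ∎

## 6 Conclusion and Perspectives

For non-invertible Lipschitz ergodic maps that preserve Lebesgue measure, the almost sure envelope at a typical active index is never better than that of the scenario approach, even in its constant. On an interval, such a map can nevertheless improve the worst-case order from $\log n/n$ to $\log\log n/n$, and no further.

Our results do not cover invertible maps in dimension at least two, singular invariant measures, or maps that are only Hölder continuous. We also leave open the best constant in Theorem 5.1 and its analogue in higher dimensions.
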